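\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ub}{\bm{u}}
\newcommand{\yb}{\bm{y}}

\begin{document}

\title{Invertibility of Strongly Monotone Recurrent Equilibrium Networks: A Short Proof via Loop Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang, Wang and Manchester that underlies the bi-Lipschitz recurrent equilibrium network (BiLipREN). The theorem concerns a recurrent equilibrium network (REN) whose activation has slopes in $[0,1]$ and whose weights satisfy one strict matrix inequality. Such a network is well-posed, contracting and strongly input-output monotone, and its inverse is a REN with the same three properties. We read the hypothesis as a comparison of squared norms on the graph of the weight matrix. In this form it makes the implicit layer a contraction mapping after a linear change of variable, and it passes to the inverse network without computation. Beyond linear algebra, the proof needs only Banach's fixed point theorem. We also correct a transposition of two constants in the printed statement, and deduce explicit bounds on the input reconstruction error.
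\end{abstract}

\begin{IEEEkeywords}
System Inversion, Recurrent Equilibrium Networks, Contraction, Dissipativity, Well-Posedness.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecovering} the input of a dynamical system from its output is a basic operation in feedforward control, signal processing and generative modelling. For a learned model, one would like to know before training that this operation is well defined, causal and insensitive to errors.

Zhang, Wang and Manchester \cite{ZWM26} obtain such a guarantee by composing orthogonal maps with strongly monotone recurrent equilibrium networks (RENs). Their construction rests on \cite[Thm.~3]{ZWM26}, by which a single matrix inequality certifies both a REN and its inverse. Here we prove that theorem from first principles.

\subsection{Invertible Recurrent Equilibrium Networks}

The proof in \cite{ZWM26} has four ingredients. Solvability of the implicit layer is taken from \cite[Thm.~1]{LBEN}. A dissipation inequality is taken from \cite[Thm.~1]{REN}. A general inversion theorem \cite[Thm.~2]{ZWM26}, which relies on a surjectivity result for nonlinear maps, converts that inequality into system properties. Finally, the nine weight blocks and three biases of the inverse are computed, and its matrix inequality is obtained by a block congruence.

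The shortest earlier argument known to us is in the conference version \cite[Thm.~2]{ZWM25}, where the conclusion is phrased as a bi-Lipschitz bound. It does without the general inversion theorem, but needs the other three ingredients.

\subsection{Well-Posedness of Implicit Layers}

The analytic difficulty in both proofs is the existence of a solution to the implicit layer, and it lies inside the cited results. Winston and Kolter \cite{WK} treat this problem by monotone operator splitting, for activations that are proximal operators. Revay, Wang and Manchester \cite{LBEN} allow a diagonal multiplier. They construct a convex function whose proximal operator is the given activation, and also give a second approach through a contracting differential equation. Algebraic loops under incremental constraints are studied in the control literature too, see e.g.\ \cite{GTZ,SK}.

We use the classical reflection $\varphi\mapsto 2\varphi-\mathrm{id}$. It is the loop transformation that relates sector conditions to small gain \cite{DV}, and it underlies Minty's correspondence between monotone and nonexpansive maps \cite{Minty}. The resulting fixed point map is the Peaceman--Rachford iteration \cite{LM} with unit step, which is used as a solver in \cite{WK,LBEN}. For this step size the map can be written down directly from the activation, so neither a convex potential nor monotone operator theory is needed.

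\subsection{Dissipativity without a Choice of Inputs}

Treating a system as its set of solutions, without first selecting inputs, is the behavioural viewpoint of Willems \cite{Willems}. Arov and Staffans \cite{AS} develop a theory of this kind for passive linear systems. The proof of \cite[Thm.~2]{ZWM26} applies the idea to trajectories. We apply it to the linear part of the network, so that the matrix inequality itself is inherited by the inverse.

\subsection{Contributions}

The devices just described are known. Our contribution is to reduce the whole theorem to one inequality, \eqref{eq:key} below, and to read each conclusion from it.
\begin{itemize}
\item At zero state and input, the inequality is a small-gain condition for the implicit layer. This replaces the existence theory of \cite{LBEN} by a few lines.
\item On the difference of two trajectories, it gives contraction and strong monotonicity. This step is the standard dissipativity argument of \cite{REN}, written out in full.
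\item Its form is unchanged when input and output are exchanged. This removes the formulas for the inverse weights, the congruence and the general inversion theorem.
\end{itemize}
The statement we prove is \cite[Thm.~3]{ZWM26} with a misprint corrected (Remark~\ref{rem:misprint}) and no added assumption. Under the same hypotheses, Corollary~\ref{cor:robust} gives reconstruction bounds that do not involve the contraction rate.

{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$ for a positive definite matrix $P\succ0$. The positive definite diagonal matrices form the set $\mathbb{D}^+$. A tuple of vectors stands for the stacked column vector. The space $\ell^m$ consists of all sequences $\ub=(u_0,u_1,\ldots)$ in $\R^m$, and $\|\ub\|_T^2=\sum_{t=0}^T|u_t|^2$. The prefix $\Delta$ denotes the difference between two solutions, as in $\Delta x_t=x_t'-x_t$.

\section{Problem Formulation}

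A REN \cite{REN} with state $x_t\in\R^n$, input and output $u_t,y_t\in\R^m$ and neuron variables $v_t,w_t\in\R^q$ is given by
\begin{subequations}\label{eq:ren}
\begin{align}
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
&=\underbrace{\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}}_{W}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}
+\begin{bmatrix}b_x\\ b_v\\ b_y\end{bmatrix},\label{eq:linear}\\
w_t&=\varphi(v_t).
\end{align}
\end{subequations}
Throughout, the activation $\varphi$ acts entrywise by a scalar function whose difference quotients lie in $[0,1]$. We are interested in the following properties, defined as in \cite{ZWM26}.

\begin{defn}[Well-posedness and invertibility]
The REN is \emph{well-posed} if, for every $c\in\R^q$, exactly one $w\in\R^q$ solves
\begin{equation}\label{eq:implicit}
w=\varphi(D_{11}w+c).
\end{equation}
With $c=C_1x_t+D_{12}u_t+b_v$, the pair $(x_t,u_t)$ then determines $(x_{t+1},y_t)$. Each initial state $a$ thus defines a causal operator $\G_a:\ub\mapsto\yb$ on $\ell^m$. The REN is \emph{invertible} if every $\G_a$ is a bijection.
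\end{defn}

\begin{defn}[Contraction]
The REN is \emph{contracting} if there are $\kappa\ge1$ and $\alpha\in[0,1)$ such that any two trajectories with a common input obey $|\Delta x_t|\le\kappa\alpha^t|\Delta x_0|$ for all $t$.
\end{defn}

\begin{defn}[Strong monotonicity]\label{def:mono}
For $\sigma,\eta>0$, let
\begin{equation}\label{eq:supply}
s_{\sigma,\eta}(u,y)=2u^\top y-\sigma|u|^2-\eta|y|^2 .
\end{equation}
The REN is \emph{$(\sigma,\eta)$-strongly input-output (I/O) monotone} if there is a function $k\ge0$ with $k(a,a)=0$ such that
\[
\sum_{t=0}^T s_{\sigma,\eta}(\Delta u_t,\Delta y_t)\ge-k(x_0',x_0)
\]
for all pairs of trajectories and all $T$. In particular, each $\G_a$ then has the operator property of \cite[Def.~7]{ZWM26}.
\end{defn}

\section{Background}

We use two elementary facts. The first is Banach's fixed point theorem: a map from $\R^q$ to itself with Lipschitz constant less than one in some norm has exactly one fixed point.

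The second concerns the \emph{reflected activation}
\[
\rho(v)=2\varphi(v)-v .
\]
It acts entrywise with difference quotients in $[-1,1]$. Hence, for every $\Lambda\in\mathbb{D}^+$ and all $v,v'\in\R^q$,
\begin{equation}\label{eq:rho}
|\rho(v')-\rho(v)|_\Lambda\le|v'-v|_\Lambda .
\end{equation}

\section{Strongly I/O Monotone RENs and Their Inverses}

We first prove the theorem, and then turn its dissipation inequality into bounds on the reconstruction error.

\subsection{The Main Theorem}

Write $W_x=[A\;\,B_1\;\,B_2]$, $W_y=[C_2\;\,D_{21}\;\,D_{22}]$ and $\mathcal W=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$.

\begin{thm}[{\cite[Thm.~3]{ZWM26}}]\label{thm:main}
Let $\sigma,\eta>0$. Assume that some $P\succ0$ and $\Lambda\in\mathbb{D}^+$ satisfy
\begin{multline}\label{eq:lmi}
\begin{bmatrix}
P&-C_1^\top\Lambda&C_2^\top\\
-\Lambda C_1&\mathcal W&D_{21}^\top-\Lambda D_{12}\\
C_2&D_{21}-D_{12}^\top\Lambda&D_{22}+D_{22}^\top-\sigma I
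\end{bmatrix}\\
-W_x^\top PW_x-\eta W_y^\top W_y\succ0 .
\end{multline}
Then the following hold for every choice of biases.
\begin{enumerate}
\item The network \eqref{eq:ren} is well-posed and invertible. It is also contracting and $(\sigma,\eta)$-strongly I/O monotone.
\item Its inverse is causal, and is realized by a REN that is well-posed, contracting and $(\eta,\sigma)$-strongly I/O monotone.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:misprint}
In the matrix inequality printed in \cite{ZWM26}, $\sigma$ and $\eta$ stand in each other's places. To see that this is a misprint, take $n=q=m=1$, $P=\Lambda=1$, $\sigma=1/4$, $\eta=1$, $D_{22}=2$ and all other parameters zero. The printed matrix is $\operatorname{diag}(1,2,2)\succ0$, yet $y=2u$ gives $s_{\sigma,\eta}(u,y)=-u^2/4$. The printed hypothesis is \eqref{eq:lmi} for the pair $(\eta,\sigma)$. Theorem~\ref{thm:main} therefore covers it, and yields all the printed conclusions with the two constants interchanged. We do not need the further assumption $\sigma\eta\le1$ made in \cite{ZWM26}.
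\end{remark}

\begin{proof}
Abbreviate $s=s_{\sigma,\eta}$. Let $\mathcal L$ be the graph of $W$, that is, the linear space of tuples $(x,w,u,x^+,v,y)$ with $(x^+,v,y)=W(x,w,u)$. The quadratic form of the matrix in \eqref{eq:lmi}, evaluated at $(x,w,u)$, equals
\[
|x|_P^2-|x^+|_P^2+2w^\top\Lambda(w-v)+s(u,y).
\]
Since $4w^\top\Lambda(w-v)=|2w-v|_\Lambda^2-|v|_\Lambda^2$, condition \eqref{eq:lmi} says exactly that every nonzero element of $\mathcal L$ satisfies
\begin{equation}\label{eq:key}
|x^+|_P^2+\tfrac12|v|_\Lambda^2<|x|_P^2+\tfrac12|2w-v|_\Lambda^2+s(u,y).
\end{equation}

\emph{Claim 1), well-posedness:} Put $x=0$ and $u=0$ in \eqref{eq:key}. As $s(0,y)\le0$, we get
\[
|D_{11}w|_\Lambda<|Ew|_\Lambda\quad\text{for all } w\ne0,\qquad E:=2I-D_{11}.
\]
So $E$ is invertible and, by compactness of the unit sphere, $K=D_{11}E^{-1}$ has operator norm $\gamma<1$ with respect to $|\cdot|_\Lambda$. Multiply \eqref{eq:implicit} by two and subtract $D_{11}w$ from both sides. In the variable $r=Ew$, this gives the equivalent equation
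\begin{equation}\label{eq:fixed}
r=\rho(Kr+c)+c .
\end{equation}
By \eqref{eq:rho} the right side is $\gamma$-Lipschitz in $r$, so there is exactly one solution.

\emph{Claim 1), contraction and monotonicity:} A positive definite form remains so under small perturbations. Hence \eqref{eq:key} stays true with $\alpha^2|x|_P^2$ in place of $|x|_P^2$, for some $\alpha\in[0,1)$. At each time, the difference of two trajectories lies in $\mathcal L$, and it satisfies $|2\Delta w_t-\Delta v_t|_\Lambda\le|\Delta v_t|_\Lambda$ by \eqref{eq:rho}. Therefore
\begin{equation}\label{eq:diss}
|\Delta x_{t+1}|_P^2\le\alpha^2|\Delta x_t|_P^2+s(\Delta u_t,\Delta y_t).
\end{equation}
For a common input the last term is nonpositive, so $|\Delta x_t|_P\le\alpha^t|\Delta x_0|_P$. This is contraction, with $\kappa^2$ the condition number of $P$. For arbitrary inputs, summing \eqref{eq:diss} gives strong I/O monotonicity:
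\begin{equation}\label{eq:sum}
\sum_{t=0}^T s(\Delta u_t,\Delta y_t)\ge-|\Delta x_0|_P^2 .
\end{equation}

\emph{Claim 2) and invertibility:} Put $x=0$ and $w=0$ in \eqref{eq:key}. The two $\Lambda$-terms cancel, and so
\begin{equation}\label{eq:d22}
s(u,D_{22}u)>0\quad\text{for all } u\ne0 .
\end{equation}
As $s(u,0)\le0$, the square matrix $D_{22}$ is invertible. Solve the last row of \eqref{eq:linear} for $u_t$ and substitute into the other two rows. The result is a REN with input $y$, output $u$ and the same trajectories as \eqref{eq:ren}. The graph of its weight matrix is $\mathcal L$ with $u$ and $y$ exchanged. Because $s_{\sigma,\eta}(u,y)=s_{\eta,\sigma}(y,u)$, this REN satisfies \eqref{eq:key} for the pair $(\eta,\sigma)$. By the two steps above, it is well-posed, contracting and $(\eta,\sigma)$-strongly I/O monotone.

Thus, from a given initial state $a$, every $\ub\in\ell^m$ belongs to exactly one trajectory, and so does every $\yb\in\ell^m$. Hence $\G_a$ is a bijection, and its inverse is the causal operator of the new REN started at $a$.
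\end{proof}

\begin{remark}
Subtracting two instances of \eqref{eq:fixed} gives $(1-\gamma)|\Delta r|_\Lambda\le2|\Delta c|_\Lambda$. The state and output maps of both networks are therefore globally Lipschitz, so they have the regularity required of state-space models in \cite{ZWM26}.
\end{remark}

\subsection{Robust Invertibility}

Theorem~\ref{thm:main} is used in \cite{ZWM26} to control input reconstruction under disturbances and an incorrect initial state. Bounds of the form required by \cite[Def.~2]{ZWM26} follow from \eqref{eq:sum} by completing a square.

\begin{corollary}\label{cor:robust}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\sigma\eta<1$. Set $\beta=\sqrt{1-\sigma\eta}$, $\mu=(1-\beta)/\eta$ and $\nu=(1+\beta)/\eta$. For all $\ub,\yb,\bm d\in\ell^m$, all $a,a'\in\R^n$ and all $T$,
\begin{align*}
\|\G_{a'}^{-1}(\G_a(\ub)+\bm d)-\ub\|_T&\le\frac{1}{\mu}\|\bm d\|_T+\frac{|a-a'|_P}{\sqrt\sigma},\\
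\|\G_a(\G_{a'}^{-1}(\yb)+\bm d)-\yb\|_T&\le\nu\|\bm d\|_T+\frac{|a-a'|_P}{\sqrt\eta}.
\end{align*}
In particular, $\G_a$ is $\nu$-Lipschitz and $\G_a^{-1}$ is $1/\mu$-Lipschitz.
\end{corollary}

\begin{proof}
Expanding \eqref{eq:supply} gives the identity
\begin{equation}\label{eq:square}
|u-\eta y|^2=(1-\sigma\eta)|u|^2-\eta\,s_{\sigma,\eta}(u,y).
\end{equation}
Together with \eqref{eq:d22}, it shows that $\sigma\eta<1$. Together with \eqref{eq:sum}, it shows that any two trajectories satisfy
\[
\|\Delta\ub-\eta\Delta\yb\|_T^2\le\beta^2\|\Delta\ub\|_T^2+\eta|\Delta x_0|_P^2 .
\]
Taking square roots and using the triangle inequality,
\[
\|\Delta\yb\|_T\le\nu\|\Delta\ub\|_T+|\Delta x_0|_P/\sqrt\eta .
\]
Apply this to the trajectory from $a'$ with input $\G_{a'}^{-1}(\yb)$ and the trajectory from $a$ with input $\G_{a'}^{-1}(\yb)+\bm d$. This proves the second bound. The first is the same bound for the inverse REN, since $(1+\beta)/\sigma=1/\mu$. The Lipschitz bounds are the case $a=a'$.
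\end{proof}

\begin{remark}
Identity \eqref{eq:square} also handles the surjectivity step for the general state-space models of \cite[Thm.~2]{ZWM26}. There, at a fixed state, the output map $h:\R^m\to\R^m$ satisfies $s_{\sigma,\eta}(u'-u,h(u')-h(u))\ge0$, where $\sigma,\eta>0$ and $\sigma\eta\le1$. By \eqref{eq:square}, the map $u\mapsto u-\eta(h(u)-y)$ has Lipschitz constant at most $\beta<1$ for each $y$. Hence $h(u)=y$ has exactly one solution. This is Zarantonello's contractive averaging \cite{Zar}.
\end{remark}

\section{Conclusion}

For a REN with activation slopes in $[0,1]$, the matrix condition \eqref{eq:lmi} is equivalent to the norm comparison \eqref{eq:key} on the graph of the weights. Restricting that comparison solves the implicit layer, applying it to differences gives contraction and strong monotonicity, and exchanging input with output gives the same properties for the inverse. The theorem behind the BiLipREN thus follows from linear algebra and Banach's fixed point theorem.

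\end{document}
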